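\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage{natbib}

\newcommand{\ep}{\varepsilon}
\newcommand{\os}{\varnothing}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\df}[1]{\textit{#1}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A stable characterization of combinatorial demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the characterization of combinatorial demand by the law of
demand is stable. Let a demand for bundles of $n$ items be defined on a
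product set of prices with mesh $h$, include the empty bundle at some
price, and satisfy the law of demand up to $\ep$. Then it maximizes a
quasilinear utility up to a loss of $n^2(\frac32\ep+2h)$, and the order
$n^2$ is optimal in both terms. With an arbitrary convex set of prices
in place of the product set, the worst-case loss is
$2^{n+O(\log n)}\ep$.
\end{abstract}

\maketitle

\section{Introduction}

We show that a combinatorial demand that nearly obeys the law of demand,
on a fine product set of prices, is nearly optimal for some valuation.
A consumer faces a price for each of $n$ indivisible items and chooses a
bundle; we assume throughout that at some prices she is willing to buy
nothing. \citet{ce} prove that, when her demand is known at all positive
prices, it comes from maximizing a quasilinear utility if and only if it
is upper hemicontinuous and obeys the law of demand. Their theorem gives
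no information if the law fails by a cent, or if prices are quoted in
whole cents.

Our main result (Theorem~\ref{thm:main}) covers both cases. Suppose that
prices vary independently, over sets with no gap longer than $h$, and
that the law of demand is never violated by more than $\ep$. Then there
is a valuation for which no choice wastes more than
$n^2(\frac32\ep+2h)$ in money. Moreover, each choice is exactly optimal
once every price is adjusted by at most $n(\frac32\ep+2h)$. The bounds
do not depend on the size of prices or values, and they are polynomial
although there are $2^n$ bundles. Up to absolute constants they cannot
be improved (Theorem~\ref{thm:sharp}). The worst case is a familiar one:
a shopper with diminishing marginal utility who decides aisle by aisle,
without looking ahead.

There are two further results. When $\ep=h=0$, our proof yields the
theorem of Chambers and Echenique from weaker hypotheses: a demand
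defined at all positive prices is rationalizable as soon as it is
rationalizable on each slice where only two prices vary
(Theorem~\ref{thm:two}). We also prove stability on every convex set of
prices, where the worst-case loss turns out to be exponential. Its order
lies between $2^n\ep$ and $2^n(n\log n)\ep$ (Theorem~\ref{thm:convex}).

To our knowledge, earlier sufficiency theorems for the law of demand
are all exact. In mechanism design the law is called weak monotonicity,
and rationalizability corresponds to cyclic monotonicity
\citep{rochet}. \citet{saks} prove that the first implies the second
when the domain is convex and the range is finite; see also
\citet{ashlagi}, \citet{archer} and \citet{frongillo}.
\citet{kushnir} extend the implication to certain nonconvex domains.
It can fail on discrete domains, and \citet{mualem} identify some on
which it holds. \citet{berger} reduce implementability on a convex
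domain to implementability on all of its two-dimensional convex subsets,
whereas Theorem~\ref{thm:two} needs only the coordinate planes. Our
notion of loss is the $\ep$-rationalization of \citet{allena}.
\citet{allenb} note that it implies an approximate law of demand, but
their necessary and sufficient conditions involve cycles of observations
of every length. We bound what is lost by checking pairs alone.

Chambers and Echenique obtain cyclic monotonicity from the theorem of
Saks and Yu. Theorem~\ref{thm:convex} shows that no argument valid on
all convex domains can give a polynomial bound. We instead read the
valuation off consumer surplus, computed along paths that change one
price at a time. The key step is Lemma~\ref{lem:rectangle}:
interchanging two price changes alters surplus by at most $3\ep+4h$,
however large the changes are. Line integrals are a standard tool in
this area (see \citealp{archer}, and \citealp{berger}), and our count of
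interchanges is akin to the filling of cycles in a cube by squares in
\citet{dotterrer}. The proof of Theorem~\ref{thm:convex} uses a plane
sweep, as in computational geometry, and a lemma of Goemans reported by
\citet{radzik}.

\section{Results}

\subsection{Notation}
The set of items is $X$, with $\abs X=n\geq1$. A \df{bundle} is a subset
of $X$, which we also treat as a vector of zeros and ones, so that
$\ip{p,A}$ is the cost of $A$ at prices $p$. The symmetric difference of
$A$ and $B$ is $A\sd B$. A \df{valuation} is a function $v:2^X\to\R$.

A \df{product domain} is a set $P=\prod_{x\in X}P_x\subseteq\R^X_{++}$.
It has \df{mesh at most $h$} if, for each $x$, every open interval of
length greater than $h$ inside the convex hull of $P_x$ meets $P_x$.
Thus $\R^X_{++}$ has mesh $0$, and a finite or infinite grid with step
$h$ has mesh at most $h$.

\subsection{Approximately rationalizable demand}

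A \df{demand function} $D$ on a set $P\subseteq\R^X_{++}$ assigns to
each $p\in P$ a nonempty set of bundles $D(p)$, in such a way that
$\os\in D(\bar p)$ for some $\bar p\in P$. Its \df{range} is
$\Ra=\bigcup_{p\in P}D(p)$. For $\ep,\delta\geq0$, we say that
\begin{itemize}
\item $D$ satisfies the \df{$\ep$-law of demand} if, whenever
$A\in D(p)$ and $B\in D(q)$,
\[\ip{p-q,A-B}\leq\ep;\]
\item $v$ \df{rationalizes $D$ with loss $\delta$} if, whenever
$A\in D(p)$ and $B\subseteq X$,
\[v(A)-\ip{p,A}\geq v(B)-\ip{p,B}-\delta;\]
\item $v$ \df{rationalizes $D$ with price error $\delta$} if, whenever
$A\in D(p)$ and $B\subseteq X$,
\[v(A)-\ip{p,A}\geq v(B)-\ip{p,B}-\delta\abs{A\sd B}.\]
\end{itemize}
The \df{law of demand} is the case $\ep=0$. The third property holds
exactly when each $A\in D(p)$ is optimal for $v$ at some $p'\in\R^X$
with $\max_x\abs{p'_x-p_x}\leq\delta$: subtract $\delta$ from the prices
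of the items in $A$, and add it to the others.

\begin{theorem}\label{thm:main}
Let $D$ be a demand function on a product domain with mesh at most $h$,
and let $k=\max\{\abs{A\cup B}:A,B\in\Ra\}\leq n$. If some valuation
rationalizes $D$ with loss $\ep/2$, then $D$ satisfies the $\ep$-law of
demand. Conversely, if $D$ satisfies the $\ep$-law of demand, then there
is a valuation that rationalizes $D$ with
\[
\text{price error }\ k\bigl(\tfrac32\ep+2h\bigr)
\qquad\text{and loss }\ k^2\bigl(\tfrac32\ep+2h\bigr).
\]
\end{theorem}

No continuity is assumed. For a consumer who never buys more than a few
items, the bounds are independent of the number of items on sale. In
general, both terms in both bounds have the right order.

\begin{theorem}\label{thm:sharp}
Let $n\geq8$ and $\ep,h>0$.
\begin{enumerate}
\item There is an upper hemicontinuous demand function on $\R^X_{++}$
that satisfies the $\ep$-law of demand, and that cannot be rationalized
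with loss below $\frac12\lfloor n/8\rfloor^2\ep$, or with price error
below $\frac12\lfloor n/8\rfloor\ep$.
\item There is a demand function on $\{h,2h,3h,\dots\}^X$ that satisfies
the law of demand, and that cannot be rationalized with loss below
$\lfloor n/4\rfloor^2h$, or with price error below
$\frac12\lfloor n/4\rfloor h$.
\end{enumerate}
\end{theorem}

Here \df{upper hemicontinuity} means that each $p$ has a neighborhood
throughout which $D(q)\subseteq D(p)$.

\subsection{Two prices at a time}

Call $D$ \df{exactly rationalizable} on a set of prices if there is a
valuation $v$ with $D(p)=\argmax_{A\subseteq X}\{v(A)-\ip{p,A}\}$ for
every $p$ in that set. A \df{slice} is a subset of $\R^X_{++}$ obtained
by fixing all prices but two.

Write $q\succeq_Ap$ if $q_x\leq p_x$ for $x\in A$ and $q_x\geq p_x$ for
$x\notin A$. We call $D$ \df{persistent} if $A\in D(p)$, $q\in P$ and
$q\succeq_Ap$ imply $A\in D(q)$. This is a version of the monotonicity
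condition of \citet{maskin}. On a product domain it can be checked one
price at a time.

\begin{theorem}\label{thm:two}
For $n\geq2$ and a demand function $D$ on $\R^X_{++}$, the following are
equivalent.
\begin{enumerate}
\item $D$ is exactly rationalizable on $\R^X_{++}$.
\item $D$ is exactly rationalizable on each slice, by a valuation that
may depend on the slice.
\item $D$ is persistent, is upper hemicontinuous in each price
separately, and satisfies the law of demand on each slice.
\end{enumerate}
\end{theorem}

The sufficiency part of the theorem of \citet{ce} is a special case.
Indeed, suppose that $A\in D(p)$ and that $q\succeq_Ap$ holds with all
inequalities strict. The law of demand then forces $D(q)=\{A\}$. Upper
hemicontinuity therefore gives persistence, and (3) follows. Slices
cannot be replaced by lines (Remark~\ref{rmk:lines}).

\subsection{Convex sets of prices}

When prices cannot be varied independently, convexity still gives
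stability, but with a much larger constant.

\begin{theorem}\label{thm:convex}
Let $D$ be a demand function on a convex set $P\subseteq\R^X_{++}$, with
$m\leq2^n$ bundles in its range. If $D$ satisfies the $\ep$-law of
demand, then some valuation rationalizes it with loss
\[240\,m\,\min\{m,\;n\log_2(6n)\}\,\ep.\]
For $n\geq8$ and $\ep>0$, there are a convex $P$ and a demand function
on $P$ that satisfies the $\ep$-law of demand and cannot be rationalized
with loss below $2^{n-8}\ep$.
\end{theorem}

The two worst-case bounds differ by a factor of order $n\log n$. We do
not know whether this factor is needed.

\section{Proof of Theorem~\ref{thm:main}}

For the first statement, let $v$ rationalize $D$ with loss $\ep/2$, and
let $A\in D(p)$ and $B\in D(q)$. Then
\[\ip{p,A-B}-\ep/2\leq v(A)-v(B)\leq\ip{q,A-B}+\ep/2,\]
which gives the $\ep$-law. The rest of the section proves the converse.
We will use the fact that
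\begin{equation}\label{eq:favor}
q\succeq_Ap\quad\Longrightarrow\quad\ip{q-p,A-B}\leq0
\ \text{ for all }B\subseteq X.
\end{equation}

\begin{lemma}\label{lem:persistent}
If $D$ satisfies the $\ep$-law of demand, then it is contained in a
persistent demand function with the same domain and range that also
satisfies the $\ep$-law.
\end{lemma}

\begin{proof}
Let $A\in\hat D(q)$ if $A\in D(p)$ for some $p$ with $q\succeq_Ap$. Only
the $\ep$-law needs checking. If $A\in D(p)$, $B\in D(p')$,
$q\succeq_Ap$ and $q'\succeq_Bp'$, then by \eqref{eq:favor}
\[
\ip{q-q',A-B}=\ip{q-p,A-B}+\ip{p-p',A-B}+\ip{q'-p',B-A}\leq\ep.\qedhere
\]
\end{proof}

A valuation that rationalizes the larger demand, with a given loss or
price error, does the same for $D$. So it suffices to prove the bounds
in the theorem under the following condition, which is all that we use
from now on.
\begin{quote}
$(\ast)$ $D$ is persistent, and satisfies the inequality in the
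$\ep$-law whenever $p$ and $q$ differ in at most two coordinates.
\end{quote}
Put $\eta=\ep/2$ and $\gamma=3\ep+4h$.

For an item $x$ and prices $p_{-x}$ of the other items, define a
reservation price in $[-\infty,\infty]$ by
\[
\tau_x(p_{-x})=\sup\{t\in P_x:x\in A\text{ for some }A\in D(t,p_{-x})\}-\eta.
\]
By the $\ep$-law for a change in the price of $x$ alone, every
$A\in D(p)$ satisfies
\begin{equation}\label{eq:tau}
x\in A\ \Rightarrow\ p_x\leq\tau_x(p_{-x})+\eta,\qquad
x\notin A\ \Rightarrow\ p_x\geq\tau_x(p_{-x})-\eta.
\end{equation}

A \df{move} of item $x$ goes from $p\in P$ to some $q\in P$ with
$q_{-x}=p_{-x}$. Its \df{cost} is the oriented integral
\[\int_{p_x}^{q_x}\mathbf 1\{t<\tau_x(p_{-x})\}\,dt,\]
which measures the consumer surplus lost. A \df{path} is a finite
sequence of moves, each starting where the last one ended, and its cost
is the sum of their costs. Reversing a path changes the sign of its
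cost. Merging two consecutive moves of one item leaves the cost
unchanged. Since $P$ is a product, two consecutive moves of different
items can be performed in the opposite order; we call this an
\df{interchange}.

\begin{lemma}\label{lem:rectangle}
An interchange alters the cost of a path by at most $\gamma$.
\end{lemma}

\begin{proof}
Call the items $1$ and $2$, and suppress the other prices. The two moves
span a rectangle $[l_1,u_1]\times[l_2,u_2]$ with corners in $P$. Let
$\alpha$ and $\alpha'$ be the points of $[l_1,u_1]$ nearest to
$\tau_1(l_2)$ and $\tau_1(u_2)$. Let $\beta$ and $\beta'$ be the points
of $[l_2,u_2]$ nearest to $\tau_2(l_1)$ and $\tau_2(u_1)$. On the sides
of the rectangle, \eqref{eq:tau} remains true with these four numbers in
place of the reservation prices. Put $a=\alpha'-\alpha$ and
$b=\beta'-\beta$. The change in cost is the cost of going once around
the rectangle, which is $\pm(a-b)$. Exchanging the names of the items
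exchanges $a$ and $b$, so it is enough to show that $a-b\leq\gamma$.

Let $p\in P$ lie in the rectangle and let $A\in D(p)$. By persistence,
$A$ is still demanded if we push either price to the end of its interval
that favors $A$. Applying \eqref{eq:tau} there gives the following
restrictions, according to the \df{type} $A\cap\{1,2\}$:
\[
\begin{array}{c|ll}
\{1,2\}& p_1\leq\alpha+\eta,& p_2\leq\beta+\eta\\
\{1\}& p_1\leq\alpha'+\eta,& p_2\geq\beta-\eta\\
\{2\}& p_1\geq\alpha-\eta,& p_2\leq\beta'+\eta\\
\os& p_1\geq\alpha'-\eta,& p_2\geq\beta'-\eta.
\end{array}
\]
Suppose that $a-b>\gamma$, and fix $g>h$ with $a-b>3\ep+4g$. Then
$a>\ep+g$ or $-b>\ep+g$. All the prices chosen below belong to $P$ and
to the rectangle; they exist because the mesh is less than $g$.

\emph{Case 1: $a>\ep+g$.} Choose $p_1\in(\alpha'-\eta-g,\alpha'-\eta)$
and $q_1\in(\alpha+\eta,\alpha+\eta+g)$. Both lie in
$(\alpha+\eta,\alpha'-\eta)$, which rules out the types $\{1,2\}$ and
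$\os$. Choose $p_2\leq\beta'+\eta+g$ such that either $p_2>\beta'+\eta$
or $p_2=u_2$. This rules out type $\{2\}$ at $p$: by the table in the
first event, and by \eqref{eq:tau} for item $1$ in the second. Likewise,
choose $q_2\geq\beta-\eta-g$ such that either $q_2<\beta-\eta$ or
$q_2=l_2$. This rules out type $\{1\}$ at $q$. So the type is $\{1\}$ at
$p$ and $\{2\}$ at $q$, and
\[\ep\geq(p_1-q_1)-(p_2-q_2)\geq(a-2\eta-2g)-(b+2\eta+2g).\]

\emph{Case 2: $-b>\ep+g$.} Choose $p_2\in(\beta-\eta-g,\beta-\eta)$ and
$q_2\in(\beta'+\eta,\beta'+\eta+g)$. Both lie in
$(\beta'+\eta,\beta-\eta)$, which rules out the types $\{1\}$ and
$\{2\}$. Choose $p_1\geq\alpha'-\eta-g$ such that either
$p_1<\alpha'-\eta$ or $p_1=l_1$. By the table, or by \eqref{eq:tau} for
item $2$, this rules out type $\os$ at $p$. Choose
$q_1\leq\alpha+\eta+g$ such that either $q_1>\alpha+\eta$ or $q_1=u_1$.
This rules out type $\{1,2\}$ at $q$. So the type is $\{1,2\}$ at $p$
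and $\os$ at $q$, and
\[\ep\geq(p_1-q_1)+(p_2-q_2)\geq(a-2\eta-2g)+(-b-2\eta-2g).\]

In both cases $a-b\leq3\ep+4g$, a contradiction.
\end{proof}

Now fix $l,u\in P$ with $l\leq u$. For a bundle $A$, let $c^A$ be the
price vector equal to $l$ on $A$ and to $u$ off $A$. Thus $c^A$ is the
corner of the box $[l,u]$ most favorable to $A$, and $c^\os=u$.

\begin{lemma}\label{lem:corner}
Let $l\leq p\leq u$, $A\in D(p)$, $B\subseteq X$ and $d=\abs{A\sd B}$.
Every path from $c^A$ to $c^B$ that consists of one move for each item
of $A\sd B$ costs at least
\[\ip{p-l,A-B}-d\eta-\gamma\tbinom d2.\]
\end{lemma}

\begin{proof}
Let the path move the items in the order $x_1,\dots,x_d$. Consider a
detour in two rounds. The first round moves each of these items, in this
order, from $c^A_x$ to $p_x$. The second moves each, in the same order,
from $p_x$ to $c^B_x$. After $\binom d2$ interchanges, the two moves of
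each item are adjacent, and merging them gives the original path. By
Lemma~\ref{lem:rectangle}, it suffices to show that the detour costs at
least $\ip{p-l,A-B}-d\eta$.

Every price vector $q$ reached in the first round satisfies
$q\succeq_Ap$, so $A\in D(q)$. If $x\in A\setminus B$, its first move
goes up from $l_x$ to $p_x$, and costs at least $p_x-l_x-\eta$ by
\eqref{eq:tau}. Its second move also goes up, and costs at least $0$. If
$x\in B\setminus A$, its first move goes down from $u_x$ to $p_x$, and
costs at least $-\eta$ by \eqref{eq:tau}. Its second move goes down from
$p_x$ to $l_x$, and costs at least $-(p_x-l_x)$. Adding these bounds
proves the lemma.
\end{proof}

\begin{lemma}\label{lem:box}
There is a valuation $v$ with $v(\os)=0$ such that, for all $p\in P$
with $l\leq p\leq u$, all $A\in D(p)$ and all $B\subseteq X$,
\begin{equation}\label{eq:key}
v(A)-v(B)\geq\ip{p,A-B}-\tfrac\gamma2\,\abs{A\cup B}\,\abs{A\sd B}.
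\end{equation}
\end{lemma}

\begin{proof}
Number the items. For bundles $A$ and $B$, consider the two paths from
$c^A$ to $c^B$ that move each item of $A\sd B$ once, in increasing and
in decreasing order. Let $I(A,B)$ be the average of their costs.
Reversing the paths shows that $I(B,A)=-I(A,B)$. Define
\[v(A)=I(A,\os)+\ip{l,A}.\]

Take $p$, $A$ and $B$ as in the statement, and let $C=A\cap B$ and
$d=\abs{A\sd B}$. In each of the two paths that define $I(A,\os)$, bring
the moves of the items in $A\setminus B$ to the front, keeping their
relative order. A pair in $(A\setminus B)\times C$ must be interchanged
in exactly one of the two paths. Hence
\[
\abs{I(A,\os)-I(A,C)-I(C,\os)}\leq\tfrac\gamma2\abs{A\setminus B}\,\abs C.
\]
The same holds with $A$ and $B$ exchanged. Therefore
\[
v(A)-v(B)\geq I(A,C)+I(C,B)+\ip{l,A-B}-\tfrac\gamma2d\abs C.
\]
The sum $I(A,C)+I(C,B)$ is the average cost of two paths to which
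Lemma~\ref{lem:corner} applies. So
\[
v(A)-v(B)\geq\ip{p,A-B}-d\eta-\tfrac\gamma2d\,(d-1+\abs C).
\]
Since $\eta\leq\gamma/2$ and $d+\abs C=\abs{A\cup B}$, this
gives~\eqref{eq:key}.
\end{proof}

To finish the proof, take an increasing sequence of boxes with corners
in $P$ whose union contains $P$. Let $v^j$ be the valuation given by
Lemma~\ref{lem:box} for the $j$th box. For $A\in\Ra$ the sequence
$v^j(A)$ is bounded. A lower bound comes from \eqref{eq:key}, comparing
$A$ with $\os$ at a price where $A$ is demanded. An upper bound comes
from comparing $\os$ with $A$ at $\bar p$. So a subsequence converges on
$\Ra$, and its limit $v$ satisfies \eqref{eq:key} for all $p\in P$,
$A\in D(p)$ and $B\in\Ra$. Because $\gamma/2=\frac32\ep+2h$ and
$\abs{A\sd B}\leq\abs{A\cup B}\leq k$, both bounds in the theorem hold
for $B\in\Ra$.

It remains to define $v$ off the range. Let $\delta$ be the loss just
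obtained, and put
\begin{equation}\label{eq:extend}
v(B)=v(\os)-\delta\qquad\text{for }B\notin\Ra.
\end{equation}
For such $B$ and any $A\in D(p)$, we have
$v(A)-\ip{p,A}\geq v(\os)-\delta\geq v(B)-\ip{p,B}$. So these bundles
create no error at all. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

Let $A^i\in D(p^i)$ for $i=1,\dots,r$, with $A^{r+1}=A^1$, and put
\[\Gamma=\sum_{i=1}^r\ip{p^i,A^i-A^{i+1}}.\]
Adding the defining inequalities around this cycle, we see that any
rationalization has loss at least $\Gamma/r$, and price error at least
$\Gamma/\sum_i\abs{A^i\sd A^{i+1}}$.

\subsection{A shopper with two aisles}
We describe the first example in a form that also serves for
Theorem~\ref{thm:convex}. Split $X$ into aisles $X_1$ and $X_2$, each
with at least $\lfloor n/2\rfloor$ items. Item $x$ contains $w_x$ units
of a single good, so its \df{unit price} is $p_x/w_x$. There are two
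versions:
\begin{itemize}
\item[(a)] $w_x=1$ for all $x$, and $P=\R^X_{++}$;
\item[(b)] the items in each aisle have sizes $1,2,4,\dots$, and $P$ is
the convex cone of positive price vectors whose unit prices are constant
within each aisle.
\end{itemize}
In both versions, aisle $j$ offers every integer quantity from $0$ to
$N_j=\ip{w,X_j}$.

Fix $M>2(N_1+N_2)$ and let $V(y)=My-y^2$. The shopper first picks
$A_1\subseteq X_1$ to maximize $V(\ip{w,A_1})-\ip{p,A_1}$. She then
picks $A_2\subseteq X_2$ to maximize
$V(\ip{w,A_1}+\ip{w,A_2})-\ip{p,A_2}$. Let $D(p)$ be the set of all
bundles $A_1\cup A_2$ that can result. The prices at which a given
bundle is demanded form a closed set, so $D$ is upper hemicontinuous.
Also, $D(p)=\{\os\}$ when all unit prices are at least $M$.

\begin{lemma}\label{lem:aisles}
In both versions, $D$ satisfies the $2$-law of demand. If $t$ is a
positive integer with $4t\leq\min\{N_1,N_2\}$, then any rationalization
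has loss at least $t^2$ and, in version \textup{(a)}, price error at
least $t$.
\end{lemma}

\begin{proof}
Let $A\in D(p)$ contain $z_j$ units from aisle $j$, and put $y_1=z_1$
and $y_2=z_1+z_2$. In aisle $j$, the items bought have unit price at
most $V(y_j)-V(y_j-1)=M-2y_j+1$. The items left have unit price at least
$V(y_j+1)-V(y_j)=M-2y_j-1$. No item bought has a higher unit price than
an item left. So there is a cutoff $\theta_j$, within $1$ of $M-2y_j$,
such that $p_x\leq\theta_jw_x$ on $A_j$ and $p_x\geq\theta_jw_x$ on
$X_j\setminus A_j$.

Use primes for the same quantities at $B\in D(q)$, and let
$d_j=z_j-z_j'$. Then
\begin{align*}
\ip{p-q,A-B}&\leq(\theta_1-\theta_1')d_1+(\theta_2-\theta_2')d_2\\
&\leq-2d_1^2-2(d_1+d_2)d_2+2\abs{d_1}+2\abs{d_2}\\
&=2-(d_1+d_2)^2-(\abs{d_1}-1)^2-(\abs{d_2}-1)^2\leq2.
\end{align*}

At the unit prices $M-2z_1$ in the first aisle and $M-2z_1-2z_2$ in the
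second, every bundle with quantities $(z_1,z_2)$ is demanded. Let
$(z_1,z_2)$ go counterclockwise around the boundary of $[0,4t]^2$,
starting at the origin, in $16$ steps of length $t$. Writing $\Delta$
for the increment in a step, we have
\[
\Gamma=\sum\bigl(2z_1\Delta z_1+2z_2\Delta z_2+2z_1\Delta z_2\bigr)
=-8t^2-8t^2+32t^2=16t^2,
\]
where we used $2z_j\Delta z_j=\Delta(z_j^2)-(\Delta z_j)^2$. So the loss
is at least $t^2$. In version (a), let each bundle consist of the first
$z_j$ items of aisle $j$. Consecutive bundles then differ in $t$ items,
so the price error is at least $t$.
\end{proof}

The demand $p\mapsto D(2p/\ep)$ satisfies the $\ep$-law, and its lower
bounds are those of the lemma multiplied by $\ep/2$. Version (a) with
$t=\lfloor n/8\rfloor$ proves part (1).

\subsection{A shopper facing integer prices}
For part (2), rescale so that $h=1$. Let $X=\{1,\dots,n\}$, and write
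$a_i=\abs{A\cap\{1,\dots,i\}}$. The shopper considers the items in
order, and buys item $i$ if and only if $p_i\leq2n-2a_{i-1}$. She buys
nothing at high prices.

Suppose that she chooses $A$ at $p$ and $B$ at $q$, and let
$s_i=a_i-b_i$. If $i\in A\setminus B$, then $q_i\geq2n-2b_{i-1}+1$,
because prices are integers. Hence
$p_i-q_i\leq-2s_{i-1}-1=s_{i-1}^2-s_i^2$. Symmetrically,
$q_i-p_i\leq s_{i-1}^2-s_i^2$ if $i\in B\setminus A$. For all other $i$
we have $s_i=s_{i-1}$. Summing gives $\ip{p-q,A-B}\leq-s_n^2\leq0$, so
the law of demand holds.

Any bundle $A$ is chosen at the positive integer prices
\[
p^A_i=2n+1-a_{i-1}-a_i=2n+1-\abs A-\sum_{j\in A}\sgn(i-j).
\]
If $\abs A=\abs B$, it follows that
$\ip{p^A,A-B}=\sum_{i\in B}\sum_{j\in A}\sgn(i-j)$. Let
$Y_1,\dots,Y_4$ be successive blocks of $t=\lfloor n/4\rfloor$ items,
and consider the cycle $Y_1\cup Y_2$, $Y_2\cup Y_3$, $Y_3\cup Y_4$,
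$Y_4\cup Y_1$. It has $\Gamma=(3+3-1-1)t^2=4t^2$, and each of its four
steps changes $2t$ items. So the loss is at least $t^2$ and the price
error is at least $t/2$. \qed

\section{Proof of Theorem~\ref{thm:two}}

Clearly (1) implies (2). Assume (2). On each slice, $D$ satisfies the
law of demand by the computation that opens the proof of
Theorem~\ref{thm:main}, and it is persistent by \eqref{eq:favor}. It is
also upper hemicontinuous there, since a strictly suboptimal bundle
stays so at nearby prices. A change of one price takes place within a
slice, so (3) follows.

Assume (3). Then $(\ast)$ holds with $\ep=h=0$, and the proof of
Theorem~\ref{thm:main} gives a valuation $v$ for which every demanded
bundle is optimal. Conversely, let $A$ be optimal for $v$ at $p$. We
show that $A\in D(q)$ for all $q\succeq_Ap$, by induction on the number
of coordinates in which $q$ agrees with $p$. If there are none, the
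inequality in \eqref{eq:favor} is strict for all $B\neq A$. So $A$ is
the only optimal bundle at $q$, and $D(q)=\{A\}$. If $q_x=p_x$, change
$q_x$ slightly in favor of $A$ to obtain $q'$. Then $A\in D(q')$ by the
induction hypothesis, and $D(q')\subseteq D(q)$ by upper hemicontinuity
in the price of $x$. The case $q=p$ gives $A\in D(p)$, and
proves~(1). \qed

\begin{remark}\label{rmk:lines}
With two items, let the consumer choose among $\os$, $\{1\}$ and $\{2\}$
according to the scores $0$, $10-p_1$ and $10-2p_2$. Her demand is
exactly rationalizable on each line where $p_2$ is fixed. Halving the
scores shows the same for each line where $p_1$ is fixed. Yet she buys
$\{1\}$ at $(7,4)$ and $\{2\}$ at $(3,1)$, which violates the law of
demand.
\end{remark}

\section{Proof of Theorem~\ref{thm:convex}}

The lower bound is version (b) of Lemma~\ref{lem:aisles} with
$t=2^{\lfloor n/2\rfloor-3}$. After rescaling, the loss is at least
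$t^2\ep/2\geq2^{n-8}\ep$.

For the upper bound, let $\Lambda=\min\{m,n\log_2(6n)\}\geq1$. The
following lemma is essentially that of Goemans (see \citealp{radzik}).

\begin{lemma}\label{lem:scales}
Let $w\in\R^X$ and $A\in\Ra$. The positive numbers of the form
$\ip{w,B-A}$, with $B\in\Ra$, can be covered by at most $\Lambda$
intervals of the form $[\rho,2\rho)$.
\end{lemma}

\begin{proof}
Let $\rho_1$ be the smallest of these numbers, and let $\rho_{j+1}$ be
the smallest one that is at least $2\rho_j$. This gives a cover by
$N\leq m$ intervals. Write $\rho_j=\ip{w,d^j}$ with
$d^j\in\{-1,0,1\}^X$. The system
\[\ip{w',d^1}\geq1,\qquad\ip{w',d^{j+1}-2d^j}\geq0\quad(j<N)\]
has the solution $w'=w/\rho_1$, and its coefficients are integers of
absolute value at most $3$. Cramer's rule, applied to the equations of a
minimal face, gives a solution with $\abs{w'_x}\leq3^nn!$ for all $x$.
Hence $2^N\leq2\ip{w',d^N}\leq2n\,3^nn!\leq(6n)^n$.
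\end{proof}

\subsection{Reduction to a triangle}
For $A\in\Ra$, let $Q_A$ be the closure in $P$ of the convex hull of
$\{p:A\in D(p)\}$. The inequality in the $\ep$-law is affine in each of
$p$ and $q$, so it holds for all $p\in Q_A$ and $q\in Q_B$. By enlarging
$D$, we may therefore assume that $A\in D(p)$ if and only if $p\in Q_A$.
Let $f(p)$ be the first member of $D(p)$ in a fixed enumeration of
$\Ra$. Then $f$ is Borel measurable on every segment, and we can define
\[U(p)=-\int_0^1\ip{p-\bar p,\,f(\bar p+s(p-\bar p))}\,ds.\]
Let $\delta=240m\Lambda\ep$. We will prove that, for all $p,q\in P$ and
$A^*\in D(p)$,
\begin{equation}\label{eq:subgradient}
U(q)+\ip{q,A^*}\geq U(p)+\ip{p,A^*}-\delta.
\end{equation}
This is enough. By \eqref{eq:subgradient},
$v(A)=\inf_{q\in P}\{U(q)+\ip{q,A}\}$ is finite on $\Ra$, and for
$A\in D(p)$ and $B\in\Ra$ we have
\[v(A)-\ip{p,A}\geq U(p)-\delta\geq v(B)-\ip{p,B}-\delta.\]
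We then extend $v$ by \eqref{eq:extend}. Since $U$ does not depend on
$\ep$, we may assume in proving \eqref{eq:subgradient} that $\ep>0$.

Fix $p$, $q$ and $A^*$. Map the triangle
$T=\{(s,t):0\leq t\leq s\leq1\}$ into $P$ by
$\pi(s,t)=\bar p+s(p-\bar p)+t(q-p)$. Give each $A\in\Ra$ the \df{label}
\[a=(a_1,a_2)=-\bigl(\ip{p-\bar p,A},\ip{q-p,A}\bigr),\]
regarding the labels of distinct bundles as distinct even if the vectors
agree. Say that $a$ is \df{present} at $z\in T$ if $A\in D(\pi(z))$.
Each label is present on a compact convex set, and
\begin{equation}\label{eq:planar}
(z-z')\cdot(a-b)\geq-\ep\quad
\text{if $a$ is present at $z$ and $b$ at $z'$.}
\end{equation}
Let $F(z)$ be the label of $f(\pi(z))$, and put
\[
U^-(s)=\int_0^sF(r,0)\cdot(1,0)\,dr,\qquad
U^+(s)=\int_0^sF(r,r)\cdot(1,1)\,dr.
\]
Then $U^-(1)=U(p)$ and $U^+(1)=U(q)$. So \eqref{eq:subgradient} says
that $U^+(1)-U^-(1)\geq a_2^*-\delta$.

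Order the labels linearly by $\prec$, so that their second coordinates
are nondecreasing. Suppose that $c\preceq a\prec b\preceq d$, with $c$
present at $(s,t)$ and $d$ present at $(s,t')$. Then \eqref{eq:planar}
and $0\leq b_2-a_2\leq d_2-c_2$ give
\begin{equation}\label{eq:vertical}
(t-t')(b_2-a_2)\leq\ep.
\end{equation}

\subsection{Sweeping the triangle}
Think of $s$ as time, and let $L_s=\{s\}\times[0,s]$. A \df{list} at
time $s$ is a set of labels, each present somewhere on $L_s$, such that
at every point of $L_s$ one of them is present.

The set $Y(s)$ of all labels present on $L_s$ is a list. Each label
belongs to $Y(s)$ during a closed interval of time, possibly empty. So
$Y$ changes at finitely many times. At such a time $s$, its one-sided
limits $Y(s-)$ and $Y(s+)$ are subsets of $Y(s)$. They are themselves
lists at time $s$, because labels are present on closed sets. We pass
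from $Y(s-)$ to $Y(s)$ by inserting labels one at a time, and then to
$Y(s+)$ by deleting labels one at a time. In this way we go from $Y(0)$
to $Y(1)$ through lists. Each label is deleted at most once and inserted
at most once, and the labels in $Y(0)$ are never inserted.

The \df{gaps} of a list $a^1\prec\dots\prec a^r$ are the \df{inner} gaps
$(a^j,a^{j+1})$ and the two \df{outer} gaps $(\bot,a^1)$ and
$(a^r,\top)$. An insertion replaces one gap by two, and a deletion
replaces two by one. Each gap thus lives for a closed interval of time;
a pair that reappears is counted as a new gap. With
$r_0=\abs{Y(0)}\geq1$, the total number of gaps is at most
$(r_0+1)+2(m-r_0)+m\leq3m$.

A \df{switch point} of an inner gap $(a,b)$ at time $s$ is a point
$z\in L_s$ where some label $\preceq a$ and some label $\succeq b$ are
both present. One exists at each time in the life of the gap, since the
two conditions define nonempty closed sets that cover the segment $L_s$.
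A \df{reading} of a gap at time $s$ is a number
\[
\begin{array}{ll}
z\cdot(b-a),\ \text{with $z$ a switch point,}&\text{for an inner gap }(a,b),\\
(s,0)\cdot b-U^-(s)&\text{for the gap }(\bot,b),\\
U^+(s)-(s,s)\cdot a&\text{for the gap }(a,\top).
\end{array}
\]

\begin{lemma}\label{lem:readings}
Any two readings taken during the life of a gap differ by at most
$K=26(2\Lambda+1)\ep$.
\end{lemma}

\begin{proof}
Let the life of the gap be $[s_0,s_1]$.

\emph{Outer gaps.} For $(\bot,b)$, put $g(s)=(F(s,0)-b)\cdot(1,0)$. At
all but finitely many times the current list is $Y(s)$, and then
$F(s,0)\succeq b$. For $i=0,1$, the label $b$ is present at some
$(s_i,t_i)$ with $t_i\geq0$. So \eqref{eq:planar} gives
$(s-s_i)g(s)\geq-\ep$ for almost all $s\in[s_0,s_1]$. It follows that
the sets $\{g\geq\rho\}$ and $\{g\leq-\rho\}$ have measure at most
$\ep/\rho$. By Lemma~\ref{lem:scales}, the positive and negative parts
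of $g$ each have integral at most $2\Lambda\ep$. Two readings differ by
an integral of $g$ over a subinterval, hence by at most $2\Lambda\ep$.
For $(a,\top)$, use $g(s)=(F(s,s)-a)\cdot(1,1)$. The same inequalities
follow from $F(s,s)\preceq a$ and $t_i\leq s_i$.

\emph{Inner gaps.} Let the gap be $(a,b)$. If $s_0=s_1$, the claim
follows from \eqref{eq:vertical}. If $a_2=b_2$, the reading at time $s$
is $s(b_1-a_1)$. Both labels are present at each time, so two readings
differ by at most $\ep$, by \eqref{eq:planar}.

In the remaining case, describe a point $z=(s,t)$ by the affine
coordinates $r=(s-s_0)/(s_1-s_0)$ and $y=z\cdot(b-a)$. For each label
$c$, write
\[z\cdot(c-a)=\lambda_cr+\mu_cy+\text{constant}.\]
Then $\mu_c=(c_2-a_2)/(b_2-a_2)$ and $\lambda_a=\lambda_b=0$. Call $c$
\df{low} if $c\preceq a$ and \df{high} if $c\succeq b$. Low labels have
$\mu_c\leq\mu_a=0$, and high labels have $\mu_c\geq\mu_b=1$. If $c$ is
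present at $(r,y)$ and $d$ at $(r',y')$, then \eqref{eq:planar} reads
\begin{equation}\label{eq:sheared}
(r-r')(\lambda_c-\lambda_d)+(y-y')(\mu_c-\mu_d)\geq-\ep.
\end{equation}

Call $\ep/\abs{\lambda_c}$ a \df{critical time} if $\lambda_c<0$. There
is a fixed $w\in\R^X$ with $\lambda_c=\ip{w,C-A}$, where $C$ and $A$ are
the bundles labeled $c$ and $a$. So Lemma~\ref{lem:scales}, applied to
$-w$, shows that the critical times are covered by at most $\Lambda$
open intervals of the form $(\rho,3\rho)$. Their endpoints cut
$[0,\frac12]$ into at most $2\Lambda+1$ nondegenerate closed blocks. Fix
a block $[\alpha,\beta]$. It either lies in one of the intervals
$[\rho,3\rho]$ or contains no critical time. In both events, a critical
time that is at least $\alpha$ is at least $\beta/3$.

Suppose that a low label $c$ is present at $(r,y)$, with
$r\in[\alpha,\beta]$. We claim that some low label $c'$ with
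$\abs{\lambda_{c'}}\leq3\ep/\beta$ is present at a point $(r',y')$ with
$r'\in[0,2\beta]$ and $y'\geq y$. Since $2\beta\leq1$, the label $a$ is
present at some points $(0,y_0)$ and $(2\beta,y_1)$. If $y_0\geq y$ or
$y_1\geq y$, take $c'=a$. Otherwise $(y-y_i)\mu_c\leq0$ for $i=0,1$, and
\eqref{eq:sheared} gives
\[r\lambda_c\geq-\ep\qquad\text{and}\qquad(2\beta-r)\lambda_c\leq\ep.\]
The second inequality implies $\lambda_c\leq\ep/\beta$. If
$\lambda_c<0$, the first says that the critical time
$\ep/\abs{\lambda_c}$ is at least $r$, and hence at least $\beta/3$. So
we can take $c'=c$, which proves the claim.

The same argument applies to a high label present at
$(\tilde r,\tilde y)$ with $\tilde r\in[\alpha,\beta]$, using $b$ in
place of $a$. It gives a high label $d'$ with
$\abs{\lambda_{d'}}\leq3\ep/\beta$, present at a point $(r'',y'')$ with
$r''\in[0,2\beta]$ and $y''\leq\tilde y$. By \eqref{eq:sheared},
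\[(y'-y'')(\mu_{d'}-\mu_{c'})\leq\ep+2\beta\cdot6\ep/\beta=13\ep.\]
As $\mu_{d'}-\mu_{c'}\geq1$, we obtain $y-\tilde y\leq y'-y''\leq13\ep$.

Both a low and a high label are present at a switch point. So readings
taken within one block differ by at most $13\ep$. The interval
$[\frac12,1]$ is treated in the same way, after replacing $r$ by $1-r$
and $\lambda_c$ by $-\lambda_c$. There are at most $2(2\Lambda+1)$
blocks in all, and a reading exists at each of their endpoints. The
lemma follows.
\end{proof}

\subsection{Proof of inequality~\eqref{eq:subgradient}}
Consider an insertion or deletion of a label $c$ at time $s$. One gap of
the shorter list corresponds to two gaps of the longer list. We can
choose readings at time $s$ so that the reading of the one is within
$\ep$ of the sum of the readings of the two, as follows.

If the single gap is an inner gap $(a,b)$, any of its switch points is
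also a switch point of $(a,c)$ and of $(c,b)$, and the readings add
exactly. If it is $(\bot,b)$, take a switch point $(s,t)$ of $(c,b)$.
The discrepancy is $t(b_2-c_2)\geq0$. This is at most $\ep$ by
\eqref{eq:vertical}, because a label of the shorter list is present at
$(s,0)$. If it is $(a,\top)$, take a switch point $(s,t)$ of $(a,c)$.
The discrepancy has size $(s-t)(c_2-a_2)$, which is at most $\ep$
because a label of the shorter list is present at $(s,s)$.

Every reading at time $0$ is zero. Let $\Theta$ be the sum of one
reading at time $1$ for each gap of $Y(1)$. There are at most $3m$ gaps,
and at most $2m$ insertions and deletions. Adding up the changes, and
using Lemma~\ref{lem:readings}, we get
\[\abs\Theta\leq3mK+2m\ep.\]

Let $Y(1)$ be $a^1\prec\dots\prec a^r$, and let $(1,t_j)$ be the switch
point used for $(a^j,a^{j+1})$. The first coordinates of the labels
cancel in $\Theta$, leaving
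\[
U^+(1)-U^-(1)=\Theta+a^1_2+\sum_{j=1}^{r-1}(1-t_j)(a^{j+1}_2-a^j_2).
\]
The label $a^*$ is present at $(1,0)$, so $a^*=a^i$ for some $i$. For
$j<i$, \eqref{eq:vertical} gives $t_j(a_2^{j+1}-a_2^j)\leq\ep$. The
terms with $j\geq i$ are nonnegative. Hence
\[U^+(1)-U^-(1)\geq a_2^*-3m(K+\ep).\]
Finally, $3m(K+\ep)=3m(52\Lambda+27)\ep\leq\delta$. This proves
\eqref{eq:subgradient}, and with it the theorem. \qed

\begin{remark}
In constructing $v$ on $\Ra$, we used the fact that bundles are vectors
of zeros and ones only for the bound $n\log_2(6n)$ in
Lemma~\ref{lem:scales}, and $\bar p$ served only as a base point. So let
$D$ be any nonempty-valued correspondence on a convex subset of $\R^n$
whose range consists of $m$ vectors in $\R^n$. If $D$ satisfies the
$\ep$-law, there is a valuation on its range for which every choice is
within $240m^2\ep$ of the best element of the range. The case $\ep=0$ is
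the theorem of \citet{saks}.
\end{remark}

\end{document}
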